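# Tight High Probability Complexity of the Stochastic Primal-Dual Coordinate Method with Entropy Core Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal-dual coordinate method with large step size (SPDCL) of Zhu and Zhao (2019) solves convex cone-constrained problems with $N$ blocks. It reaches accuracy $\delta$ with probability $1-\eta$ in $O(N/(\delta\eta))$ iterations, where the factor $1/\eta$ comes from Markov's inequality. We show that this bound is tight. With the entropy as core function, $\Omega(N/(\delta\eta))$ iterations are necessary in the worst case over linear programs on a box with one equality constraint. This holds for every $N\ge2$, all small $\eta$, and all $\delta$ below a fixed power of $\eta/N$. In contrast, $O(N\log(1/\eta)/\delta)$ iterations suffice on a compact domain when the step is constant and the core function is additive with bounded condition number.

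## I. Introduction

Randomized block coordinate methods keep each iteration cheap by changing only a few variables. Their guarantees are usually proved in expectation, while a user sees a single run. It therefore matters how the iteration count grows when the run must succeed with probability $1-\eta$.

We study this question for composite optimization with composite cone-constraints:

$$
\text{(P):}\qquad \min_{u\in\mathbf U}\ F(u)=G(u)+J(u)\quad\text{s.t.}\quad \Theta(u)=\Omega(u)+\Phi(u)\in-\mathbf C .
$$

Here $\mathbf C$ is a closed convex cone and $\mathbf U=\mathbf U_1\times\dots\times\mathbf U_N$. The terms $G$ and $\Omega$ are smooth, while $J(u)=\sum_iJ_i(u_i)$ and $\Phi(u)=\sum_i\Phi_i(u_i)$ are additive.

Zhu and Zhao [1] proposed SPDCL for (P), building on the auxiliary problem principle of Cohen and Zhu [2]. Its primal step is regularized by the Bregman distance of a strongly convex *core function*. They proved that the expected error after $t$ iterations is $O(N/t)$, and deduced the complexity bound $O(N/(\delta\eta))$ from Markov's inequality. Since SPDCL keeps its multipliers in a ball, one might expect a concentration inequality to remove the factor $1/\eta$, at least on a compact domain. We show that this is impossible.

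### A. Related works

For problems without coupling constraints, randomized coordinate descent decreases the objective at every step. Richtárik and Takáč [3] and Lu and Xiao [4] used this to obtain single-run bounds of order $\log(1/\eta)$.

Primal-dual methods lack this monotonicity. Expected $O(N/t)$ rates were proved by Dang and Lan [5], Chambolle et al. [6], Gao et al. [7], Hamedani et al. [8], and Zhu and Zhao [1], [9]. The published probability bounds that we know in the merely convex case, those of Xu [10] and of [1], use Markov's inequality.

Heavy tails are known for other stochastic methods. They can come from heavy-tailed oracle noise [11], from multiplicative noise acting on unbounded iterates [12], [13], or from unbounded importance weights, as in Exp3 [14, Ch. 11]. In our example the iterates, multipliers and gradients are all bounded. Its tail comes from the long memory of multiplicative updates, which Cai et al. [15] exploited to prove slow last-iterate convergence in deterministic games.

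### B. Main contributions and outline of this paper

Our main result, Theorem 1, concerns the entropy core with penalty parameter $\gamma=1$. Take any primal step $\epsilon\le1/8$ and any dual step $\rho\le4/(3N)$. For small $\eta$ and $t\ge(\epsilon\rho\eta)^{-75}$, we construct a normalized linear program on which, with probability at least $2\eta$, each of the first $t$ iterates has suboptimality at least $10^{-4}N/(\epsilon\eta t)$. At the steps of [1], this matches the upper bound up to an absolute constant. Neither a different averaging rule nor smaller constant steps remove the factor $1/\eta$.

Theorem 2 gives a logarithmic bound for (P) on a compact domain, with constant steps and an additive core. Its constant involves the smoothness of the core. Thus, on one class of linear programs and with the same steps, the worst-case price of confidence is $\Theta(1/\eta)$ for the entropy core at high accuracy and $O(\log(1/\eta))$ for the Euclidean core.

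Section II contains the preliminaries. Section III recalls SPDCL and constructs the example. Section IV proves the lower bound, and Section V derives the complexity bounds.

## II. Preliminaries

### A. Notations and assumptions

Let $\Pi$ be the projection onto the conjugate cone $\mathbf C^*$. The Lagrangian is $L(u,p)=F(u)+\langle p,\Theta(u)\rangle$. The augmented Lagrangian is $L_\gamma(u,p)=F(u)+\varphi(\Theta(u),p)$, where

$$
\varphi(\theta,p)=\max_{q\in\mathbf C^*}\Big\{\langle q,\theta\rangle-\frac{\|q-p\|^2}{2\gamma}\Big\}.
$$

The function $\varphi$ is convex in $\theta$ with gradient $\Pi(p+\gamma\theta)$. It is concave in $p$ with gradient $(\Pi(p+\gamma\theta)-p)/\gamma$; see [1, Theorem 2].

**Assumption 1.**

- (i) Each $\mathbf U_i$ is compact and convex, with diameter at most $R$. Each $J_i$ is convex and Lipschitz. The function $G$ is convex with $B_G$-Lipschitz gradient.
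- (ii) The mappings $\Omega$ and $\Phi_i$ are $\mathbf C$-convex, $\Theta$ is $\tau$-Lipschitz, and $\Omega$ is continuously differentiable. For some $T\ge0$, all $q\in\mathbf C^*$ and all $u,u'\in\mathbf U$,
$$\langle q,\Omega(u')-\Omega(u)-\nabla\Omega(u)(u'-u)\rangle\le\tfrac12T\|q\|\|u'-u\|^2 .$$
- (iii) The Lagrangian has a saddle point $(u^*,p^*)$ on $\mathbf U\times\mathbf C^*$.
- (iv) The core $K(u)=\sum_iK_i(u_i)$ is $\beta$-strongly convex and has $B$-Lipschitz gradient on $\mathbf U$.

Write $D(u,u')=K(u)-K(u')-\langle\nabla K(u'),u-u'\rangle$ and $F^*=F(u^*)$. As in [1], the error of a point is

$$
\mathcal E(u)=|F(u)-F^*|+\|\Pi(\Theta(u))\|.
$$

From now on, constants hidden in $O(\cdot)$ are absolute. The predictable quadratic variation of a martingale $S$ is denoted by $\langle S\rangle$.

### B. The properties of a randomly updated oscillator

Let $0<\pi\le1$, $0<\rho\le2\pi/3$, $a>0$ and $b=\pi a$. Let $\xi_0,\xi_1,\dots$ be independent Bernoulli variables with mean $\pi$. For $x=(r,q)\in\mathbb R^2$ define

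$$
A_kx=(r,\ q+\rho r)-a\xi_kq\,\mathbf e,\qquad \mathbf e=(1,\ 1+\rho), \tag{1}
$$

$$
Q(x)=\|x\|_Q^2=\rho r^2-(1+\rho)b\,rq+bq^2 .
$$

Note that $Q(\mathbf e)=\rho$.

**Lemma 1 (Estimates for the oscillator).** Suppose that $b/\rho$ is below a sufficiently small absolute constant. Then $Q(x)\ge\frac12(\rho r^2+bq^2)$. For deterministic $x_0$, the sequence $x_{k+1}=A_kx_k$, with $x_k=(r_k,q_k)$, satisfies:

- (i) $\mathbb E\big[\|x_{k+1}\|_Q^4\mid\xi_0,\dots,\xi_{k-1}\big]\le(1-b/4)\|x_k\|_Q^4$;
- (ii) $\mathbb P\{\sup_k\|x_k\|_Q>y\|x_0\|_Q\}\le y^{-4}$ for $y>0$, and $\mathbb E\sup_k\|x_k\|_Q\le2\|x_0\|_Q$;
- (iii) $\mathbb E\big(\sum_kq_k^2\big)^2=O(\|x_0\|_Q^4/b^4)$;
- (iv) if $x_0=\mathbf e$ and $b\ell$ exceeds a sufficiently large absolute constant, then $\mathbb E\sum_{k<\ell}q_k^2\ge\rho/(6b^2)$.

*Proof.* See the Appendix. ∎

### C. The properties of stopped martingales

The next lemma is a form of the classical gambler's ruin estimate.

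**Lemma 2 (Survival with a large gain).** Let $\sigma\ge1$, and let $(S_k)_{k\le t}$ be a martingale with $S_0=0$ and $|S_{k+1}-S_k|\le1$. Suppose that $\langle S\rangle_t\le2\sigma^2$ almost surely and that $\mathbb P\{\langle S\rangle_t<\sigma^2/2\}\le1/\sigma$. Then

$$
\mathbb P\Big\{\min_{k\le t}S_k\ge-1,\ \ S_t\ge\frac\sigma{18}-2\Big\}\ge\frac1{80\sigma}.
$$

*Proof.* Let $\mathcal A=\{\min_kS_k\ge-1\}$, and let $Y$ be $2+S$ stopped when $S$ first falls below $-1$. Then $Y$ is a nonnegative martingale with mean $2$, and $Y_t<1$ outside $\mathcal A$. Hence $\mathbb E[Y_t;\mathcal A]\ge1$.

For $y\ge2$, stop $Y$ again when it first reaches $[y,\infty)$. This happens with probability at most $2/y$. The stopped martingale has second moment at most $2(y+1)\le3y$, which also bounds its expected quadratic variation. Therefore

$$
\mathbb P\{\langle Y\rangle_t\ge y^2\}\le5/y .
$$

This bound is trivial for $0<y<2$. Since $\langle Y\rangle_t=\langle S\rangle_t$ on $\mathcal A$, it gives

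$$
\mathbb P(\mathcal A)\le\frac{5\sqrt2+1}{\sigma}\le\frac9\sigma,\qquad
\mathbb EY_t^2\le4+\int_0^{2\sigma^2}\frac{5\,ds}{\sqrt s}\le20\sigma .
$$

The first estimate yields $\mathbb E[Y_t;\mathcal A,\,Y_t\ge\sigma/18]\ge1/2$. The second and the Cauchy–Schwarz inequality complete the proof. ∎

## III. Stochastic primal-dual coordinate method and the hard instance

### A. The method

Let $\mathcal P_\mu$ be the projection onto the ball $\mathfrak B_\mu=\{p:\|p\|\le\mu\}$. The model of block $i$ at iteration $k$ is

$$
f_i^k(u_i)=\langle\nabla_iG(u^k),u_i\rangle+J_i(u_i)+\langle q^k,\nabla_i\Omega(u^k)u_i+\Phi_i(u_i)\rangle .
$$

---

**SPDCL with constant steps**

Take $u^0\in\mathbf U$ and $p^0=0$. For $k=0,1,\dots$, draw $i(k)$ uniformly and independently from $\{1,\dots,N\}$ and set

$$
\begin{aligned}
q^k&=\Pi(p^k+\gamma\Theta(u^k)),\\
u^{k+1}&=\arg\min_{u\in\mathbf U}\ f^k_{i(k)}(u_{i(k)})+\tfrac1\epsilon D(u,u^k),\\
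p^{k+1}&=\mathcal P_\mu(p^k+\rho d^k),\qquad d^k=\nabla_p\varphi(\Theta(u^{k+1}),p^k).
\end{aligned}
$$

After $t$ iterations, output $\bar u_t=\frac1t\sum_{k=1}^tu^k$.

---

In [1], $\rho=\gamma/(2N-1)$ and $\mu\ge\|p^*\|+1$. The primal step rule of [1] produces a constant step whenever its initial value satisfies

$$
\epsilon\le\frac{\beta}{2(B_G+\bar qT+\gamma\tau^2)},\qquad \bar q=\mu+\gamma\max_{\mathbf U}\|\Theta\| . \tag{2}
$$

We write $\mathcal F_k$ for the $\sigma$-field generated by $i(0),\dots,i(k-1)$.

**Definition 1.** The class $\mathcal L_N$ consists of the problems (P) with $N$ blocks, together with a starting point $u^0$, such that:

- (i) $\mathbf U$ is a compact box with coordinates in $(0,1]$, the functions $F$ and $\Theta$ are real-valued and affine, and $\mathbf C=\{0\}$;
- (ii) $R\le2$, $\|\nabla F\|\le1$ and $\|\nabla\Theta\|\le2$, and on $\mathbf U$ we have $|F-F^*|\le1$ and $|\Theta|\le1$;
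- (iii) there is a saddle point $(u^*,0)$ with $D(u^*,u^0)\le9$ for the entropy core $K(u)=\sum_lu_l\log u_l$, where $l$ runs over scalar coordinates.

On this class we take $\gamma=\beta=1$, $\tau=2$ and $B_G=T=0$, so (2) reads $\epsilon\le1/8$. With the entropy core, each coordinate of the selected block is multiplied by $\exp(-\epsilon(\partial_lF+q^k\partial_l\Theta))$ and then clipped to its interval.

### B. The hard instance

Let $\eta_0\le10^{-4}$ be a sufficiently small absolute constant, and fix

$$
N\ge2,\quad 0<\epsilon\le\tfrac18,\quad 0<\rho\le\tfrac4{3N},\quad 0<\eta\le\eta_0,\quad t\in\mathbb N,\quad t\ge(\epsilon\rho\eta)^{-75}. \tag{3}
$$

Put $M=t^{1/75}$. Then $M$ is large, each of $N/\epsilon$, $N/\eta$ and $1/\rho$ is at most $M$, and $1/(\rho\eta^2)\le M^2$. Define

$$
\begin{gathered}
\pi=\frac2N,\qquad b=M^{-60},\qquad a=\frac b\pi,\qquad \lambda=\frac a\epsilon,\qquad h=\frac\lambda M,\\
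\ell=\lceil M^{61}\rceil,\qquad v=M^{-20},\qquad \sigma=\frac1{200\eta},\qquad \alpha=\frac{M\sigma N}{72t}.
\end{gathered}
$$

Thus $M^{-60}\le\lambda\le M^{-59}$ and $\alpha\le M^{-73}$. Lemma 1 applies because $b/\rho\le M^{-59}$ and $b\ell\ge M$.

For the oscillator (1) started at $\mathbf e$, let $V=\epsilon^2\pi h^2\sum_{k<\ell}q_k^2$ and $\nu=\mathbb EV$. Since $b=\epsilon\pi\lambda$, Lemma 1(iii) and (iv) give

$$
\frac{\rho}{6\pi M^2}\le\nu=O(M^{-2}),\qquad \mathbb EV^2=O(\nu^2). \tag{4}
$$

Let $n$ be the smallest even integer with $n\nu\ge M^2\sigma^2$. By (4),

$$
M^2\le n\le M^6,\qquad M^2\sigma^2\le n\nu\le\tfrac32M^2\sigma^2 . \tag{5}
$$

The variables are listed below. All have the lower bound $\exp(-M^{50})$.

| Variable | Block | Upper bound | Initial value |
|---|---|---|---|
| $y_i$, $i=1,2$ | $i$ | $1/M$ | $e^{-4M}/M$ |
| $c_i^+,c_i^-$, $i=1,2$ | $i$ | $1$ | $1/2$ |
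| $s_j$, $j=1,\dots,n$ | $1$ | $nh$ | $nh\,e^{-2j\ell v}$ |
| one unused scalar per block | $3,\dots,N$ | $1$ | $1$ |

The linear program is

$$
\begin{aligned}
\min\quad&F(u)=\frac\alpha\epsilon\Big(\frac2M-y_1-y_2\Big)+\frac v\epsilon\sum_{j=1}^n(nh-s_j)\\
\text{s.t.}\quad&\Theta(u)=y_1-y_2+\sqrt\lambda\sum_{i=1}^2(c_i^+-c_i^-)+\frac1n\sum_{j=1}^n(-1)^js_j=0 .
\end{aligned} \tag{6}
$$

**Proposition 1.** Problem (6) belongs to $\mathcal L_N$. Its unique optimal multiplier is $0$, and $0$ is interior to $\Theta(\mathbf U)$.

*Proof.* The initial point lies in the box because $2n\ell v=O(M^{47})$. The bounds in Definition 1(ii) follow from the sizes of the parameters.

Define $u^*$ by putting every $y_i$ and $s_j$ at its upper bound and leaving the other variables at their initial values. Since $n$ is even, $\Theta(u^*)=0$. The point $u^*$ minimizes $F$ over the box, so $(u^*,0)$ is a saddle point and $F^*=0$.

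The variable $c_1^+$ has zero cost, has a nonzero constraint coefficient, and is interior at $u^*$. This gives both the uniqueness of the multiplier and the interiority claim. Finally,

$$
D(u^*,u^0)\le\sum_lu_l^*\log\frac{u_l^*}{u_l^0}\le8+2n^3h\ell v\le8+\frac4M\le9 .\qquad∎
$$

The construction works as follows. The variables $y_1,y_2$ are too small to affect the constraint, but their logarithms accumulate the multiplier. The variables $c_i^\pm$ and the multiplier form a weakly damped oscillator that keeps these two logarithms close. Each $s_j$ is a timer: it reaches its upper bound near a prescribed time and gives the oscillator an impulse.

While the oscillator moves, the random choice between blocks 1 and 2 makes $-\log(y_1y_2)$ a martingale, up to a small drift. With probability of order $\eta$, this quantity grows by a factor of order $1/\eta$. The objective then needs more than $t$ iterations to bring $y_1$ and $y_2$ up to their optimal values.

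## IV. Lower bound analysis

We first analyze a truncated recursion. We then show that it agrees with SPDCL on the event of interest.

Write $[x]_c$ for the projection of $x$ onto $[-c,c]$. For $i=1,2$, let $N_i^k=\#\{l<k:i(l)=i\}$ and

$$
X_i^k=\epsilon\sum_{l<k:\ i(l)=i}q^l,\qquad
z_1^k=4M+X_1^k-\alpha N_1^k,\qquad z_2^k=4M-X_2^k-\alpha N_2^k .
$$

Call an iteration with $i(k)=1$ a *tick*. Put $w_j^0=2j\ell v$. The value $w_j$ changes only at ticks, where

$$
w_j^{k+1}=\max\Big\{0,\ w_j^k-v+(-1)^j\frac\epsilon n[q^k]_v\Big\}. \tag{7}
$$

Next define

$$
\begin{aligned}
\phi^k&=\frac{e^{-z_1^k}-e^{-z_2^k}}M+\sum_{i=1}^2\big(\lambda X_i^k-\sqrt\lambda\sinh(\sqrt\lambda X_i^k)\big),\\
r^k&=-\lambda(X_1^k+X_2^k)+h\sum_{j:\,w_j^k=0}(-1)^j,\\
g^k&=h\sum_{j:\,w_j^k>0}(-1)^je^{-w_j^k}+[\phi^k]_{\lambda^2M^{10}} .
\end{aligned} \tag{8}
$$

The recursion is closed by

$$
q^k=p^k+r^k+g^k,\qquad p^{k+1}=p^k+\rho(r^{k+1}+g^{k+1}),\qquad p^0=0 . \tag{9}
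$$

The associated primal point $u^k$ has coordinates

$$
y_i^k=\frac{e^{-z_i^k}}M,\qquad (c_i^\pm)^k=\tfrac12e^{\mp\sqrt\lambda X_i^k},\qquad s_j^k=nh\,e^{-w_j^k}. \tag{10}
$$

When the truncation in (8) is inactive, $\Theta(u^k)=r^k+g^k$.

Let $t_j$ be the first $k$ with $w_j^k=0$. By (7), the decrement of a timer at a tick, before clipping at zero, lies between $v(1-\frac1{8n})$ and $v(1+\frac1{8n})$. The number of ticks before $t_j$ therefore differs from $2j\ell$ by at most $\ell/3$. So the $t_j$ are almost surely finite stopping times, and

$$
t_{j+1}\ge t_j+\ell,\qquad \mathbb E[t_n+\ell]\le N(2n+2)\ell=O(M^{68}). \tag{11}
$$

Put

$$
\xi_k=\mathbf 1\{i(k)\le2\},\qquad \zeta_k=\mathbf 1\{i(k)=1\}-\mathbf 1\{i(k)=2\},\qquad x^k=(r^k,q^k).
$$

Equations (8) and (9) give

$$
x^{k+1}=A_kx^k+\sum_{j=1}^n(-1)^jh\,\mathbf 1\{t_j=k+1\}\,\mathbf e+\big(0,\ (1+\rho)g^{k+1}-g^k\big), \tag{12}
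$$

with $x^0=(0,g^0)$. Thus $x^k$ is the oscillator (1) driven by impulses. Its main part is

$$
\hat x^k=(-1)^jh\,A_{k-1}\cdots A_{t_j}\mathbf e\qquad\text{for }t_j\le k<t_j+\ell,
$$

and $\hat x^k=0$ outside these disjoint windows. Let $\check x^k=x^k-\hat x^k$, and write $\hat q^k,\check q^k$ for the second components. Then

$$
X_1^k-X_2^k=\hat S^k+\check S^k,\qquad
\hat S^k=\epsilon\sum_{l<k}\zeta_l\hat q^l,\qquad \check S^k=\epsilon\sum_{l<k}\zeta_l\check q^l .
$$

The variable $\zeta_l$ is independent of $\mathcal F_l$, with mean $0$ and variance $\pi$. Hence $\hat S$ and $\check S$ are martingales.

**Lemma 3 (Estimates for the truncated recursion).** With probability $1-O(M^{-2})$, all of the following hold:

- (i) $\|\hat x^k\|_Q\le\sqrt\rho\,\lambda M$ and $\|\check x^k\|_Q\le\sqrt\rho\,\lambda M$ for all $k\le t$;
- (ii) $|\hat S^k|\le M^3$ and $|\check S^k|\le M$ for all $k\le t$;
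- (iii) $t_n+\ell\le M^{70}$ and $\frac12M^2\sigma^2\le\langle\hat S\rangle_t\le2M^2\sigma^2$;
- (iv) $N_1^t,N_2^t\le2t/N$.

*Proof.* *The main part.* Each window starts from a vector of norm $\sqrt\rho\,\lambda/M$. By Lemma 1(ii), the bound on $\hat x$ fails with probability at most $nM^{-8}\le M^{-2}$.

By (11) and the strong Markov property, $\langle\hat S\rangle_\infty$ is a sum of $n$ independent copies of $V$. By (4) and Chebyshev's inequality, it lies within $n\nu/3$ of $n\nu$ except with probability $O(1/n)$. Markov's inequality and (11) give $t_n+\ell\le M^{70}$ except with probability $O(M^{-2})$, and in that case $\langle\hat S\rangle_t=\langle\hat S\rangle_\infty$. With (5), this proves (iii). Kolmogorov's inequality gives

$$
\mathbb P\{\max_k|\hat S^k|>M^3\}\le n\nu/M^6=O(M^{-2}).
$$

*The remainder.* Successive distinct positive values of a timer $w_j$ differ by at least $v/2$, so the sum of $e^{-w_j}$ over these values is at most $3/v$. Each value is kept until the next tick. That waiting time has mean $N$ and is independent of the past. Therefore

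$$
\mathbb E\sum_{k\le t}|g^k|\le\frac{3nhN}v+(t+1)\lambda^2M^{10}=O(M^{26}\lambda).
$$

By (12), for $k\le t$ the vector $\check x^k$ is the sum of the responses of (1) to two kinds of impulses:

- the initial vector and the vectors involving $g$ in (12), injected at times $0,\dots,t$;
- the vectors $(-1)^jhA_{t_j+\ell-1}\cdots A_{t_j}\mathbf e$, injected at the stopping times $t_j+\ell$.

By Lemma 1(i), an impulse of the second kind has expected norm at most $he^{-M/16}$. The expected sum $I$ of the $Q$-norms of all these impulses thus satisfies

$$
I\le3\sqrt b\ \mathbb E\sum_{k\le t}|g^k|+nhe^{-M/16}=O(M^{-4}\lambda).
$$

Each impulse is known when it is injected, so Lemma 1 applies conditionally to its response. Part (ii) and the triangle inequality give $\mathbb E\max_{k\le t}\|\check x^k\|_Q\le2I$. Part (iii) and Doob's $L^2$ inequality, applied to each response separately, give

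$$
\mathbb E\max_{k\le t}|\check S^k|=O\Big(\frac{\epsilon\sqrt\pi}bI\Big)=O\Big(\frac I{\lambda\sqrt\pi}\Big)=O(M^{-3}).
$$

Since $\sqrt\rho\,M\ge1$, Markov's inequality completes (i) and (ii).

Finally, (iv) fails with probability at most $2N/t$ by Chebyshev's inequality. ∎

**Theorem 1 (Lower bound on the failure probability).** Let (3) hold. Run SPDCL on problem (6) with the entropy core, $\gamma=1$ and any $\mu\in[1,\infty]$. With probability at least $2\eta$,

$$
F(u^k)-F^*\ge\frac{N}{10^4\,\epsilon\,\eta\,t}\qquad\text{for all }k=0,\dots,t .
$$

On this event the same bound holds at every convex combination of $u^0,\dots,u^t$.

*Proof.* Let $\mathcal W$ be the event of Lemma 3. On $\mathcal W$ we have $\rho(r^k)^2+b(q^k)^2\le8\rho\lambda^2M^2$ for $k\le t$. The timers expire in order, so the sum defining $r^k$ in (8) is $0$ or $-1$. Consequently, on $\mathcal W$,

$$
|q^k|,\ |\hat q^k|\le3M^{-28},\qquad |X_1^k+X_2^k|\le3M,\qquad |X_i^k|\le M^3 . \tag{13}
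$$

*Step 1: the rare event.* Stop $\hat S/M$ at the first $k$ for which $|\hat q^k|>1$ or $\langle\hat S\rangle_{k+1}>2M^2\sigma^2$. Both conditions are $\mathcal F_k$-measurable. On $\mathcal W$, no stop occurs before time $t$.

Since $\mathbb P(\mathcal W^c)=O(\eta^2)\le1/\sigma$, the stopped martingale satisfies the hypotheses of Lemma 2. Hence, with probability at least $\frac1{80\sigma}-O(\eta^2)\ge2\eta$, the event $\mathcal W$ occurs and

$$
\min_{k\le t}\hat S^k\ge-M,\qquad \hat S^t\ge\frac{M\sigma}{18}-2M . \tag{14}
$$

Fix such an outcome.

*Step 2: $y_1$ and $y_2$ stay small.* Each of $X_1^k$ and $-X_2^k$ is at least $\frac12(\hat S^k+\check S^k-|X_1^k+X_2^k|)$. Thus

$$
z_i^k\ge2M+\tfrac12\hat S^k-\alpha N_i^k .
$$

For $k\le M^{70}$ we have $\alpha N_i^k\le1$, and (14) gives $z_i^k\ge M$. For $M^{70}<k\le t$ we have $\hat S^k=\hat S^t$ and $\alpha N_i^k\le2\alpha t/N=M\sigma/36$. Again (14) gives $z_i^k\ge M$.

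*Step 3: agreement with SPDCL.* By (13) and Step 2, for all $k\le t$,

$$
|q^k|\le v,\qquad |\phi^k|\le e^{-M}+2\lambda^2M^9\le\lambda^2M^{10}.
$$

Both truncations are therefore inactive. Moreover $|p^k|\le|q^k|+|r^k|+|g^k|<1$, so $\mathcal P_\mu$ leaves $p^k$ unchanged.

The values of $y_i$ and $c_i^\pm$ in (10) lie strictly inside their intervals, because $M\le z_i^k\le2M^3$ and $\sqrt\lambda|X_i^k|\le M^{-26}$. Each $s_j$ is nondecreasing, and the maximum in (7) is exactly its clipping at the upper bound. By induction on $k$, (9) and (10) are the SPDCL iterates for all $k\le t$.

*Step 4: the error.* The timer terms of $F$ are nonnegative, so

$$
F(u^k)-F^*\ge\frac{2\alpha}{\epsilon M}(1-e^{-M})=\frac{(1-e^{-M})N}{7200\,\epsilon\eta t}\ge\frac N{10^4\epsilon\eta t}.
$$

The statement on convex combinations follows because $F$ is affine. ∎

## V. Complexity bound analysis

Part (i) of the next theorem is the expected rate of [1], rederived with the constants we need. Part (ii) combines the same estimates with a standard exponential supermartingale.

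Let $\Gamma$ be a deterministic common Lipschitz constant of the functions $f_i^k$ on $\mathbf U_i$. One exists by Assumption 1, since $\|q^k\|\le\bar q$. Put

$$
H=BR+\epsilon\Gamma,\qquad
\Lambda_0=D(u^*,u^0)+\frac{\epsilon\mu^2}{2N\rho}+\epsilon\Big[L_\gamma(u^0,0)-F^*+\frac{2\mu^2}\gamma\Big].
$$

**Theorem 2 (Upper bounds on a compact domain).** Let Assumption 1 and (2) hold, with $0<\rho\le\gamma/(2N-1)$ and $\|p^*\|+1\le\mu<\infty$. Then:

- (i) $\mathbb E\,\mathcal E(\bar u_t)\le\mu N\Lambda_0/(\epsilon t)$ for every $t\ge1$;
- (ii) for every $\eta\in(0,1)$, with probability at least $1-\eta$,
$$\mathcal E(\bar u_t)\le\frac{\mu N}{\epsilon t}\Big(\Lambda_0+\frac{4H^2}\beta\log\frac1\eta\Big)\qquad\text{for all }t\ge1 .$$

*Proof.* Write $\Delta_k=\|u^{k+1}-u^k\|$ and $f^k(u)=\sum_if_i^k(u_i)$, and let

$$
Z_k=\langle\nabla K(u^{k+1})-\nabla K(u^k),u^{k+1}-u^*\rangle+\epsilon\big[f^k(u^{k+1})-f^k(u^k)\big].
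$$

Only block $i=i(k)$ changes, so $|Z_k|\le H\Delta_k\le HR$. Optimality of the primal step gives $Z_k\le\epsilon[f_i^k(u_i^*)-f_i^k(u_i^k)]$. Averaging over $i$, and using convexity and $L(u^*,q^k)\le F^*$, we obtain

$$
\mathbb E[Z_k\mid\mathcal F_k]\le\frac\epsilon N\big[F^*-L(u^k,q^k)\big]. \tag{15}
$$

The three-point identity for $D$ and the smoothness of $G$ and $\Omega$ give

$$
\begin{aligned}
Z_k\ge{}&D(u^*,u^{k+1})-D(u^*,u^k)+\frac{\beta-\epsilon(B_G+\bar qT)}2\Delta_k^2\\
&+\epsilon\big[L(u^{k+1},q^k)-L(u^k,q^k)\big].
\end{aligned} \tag{16}
$$

We also need two pathwise inequalities from the Appendix of [1], which we rederive. Write $\theta=\Theta(u^k)$ and $\theta^+=\Theta(u^{k+1})$. Smoothness of $\varphi$ in its first argument gives

$$
\varphi(\theta^+,p^k)\le\varphi(\theta,p^k)+\langle q^k,\theta^+-\theta\rangle+\tfrac{\gamma\tau^2}2\Delta_k^2 . \tag{17}
$$

Concavity in $p$ and $\|p^{k+1}-p^k\|\le\rho\|d^k\|$ then yield

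$$
L(u^k,q^k)-L(u^{k+1},q^k)\le L_\gamma(u^k,p^k)-L_\gamma(u^{k+1},p^{k+1})+\rho\|d^k\|^2+\tfrac{\gamma\tau^2}2\Delta_k^2 . \tag{18}
$$

For $p\in\mathbf C^*\cap\mathfrak B_\mu$, the variational inequality for $\Pi$ gives

$$
\langle p,\theta^+\rangle\le\varphi(\theta^+,p^k)+\langle p-p^k,d^k\rangle-\tfrac\gamma2\|d^k\|^2 .
$$

Combine this with (17), the bound $\varphi(\theta,p^k)\le\langle q^k,\theta\rangle$, and the nonexpansiveness of $\mathcal P_\mu$. The result is

$$
L(u^{k+1},p)-L(u^{k+1},q^k)\le\frac{\|p-p^k\|^2-\|p-p^{k+1}\|^2}{2\rho}-\frac{\gamma-\rho}2\|d^k\|^2+\frac{\gamma\tau^2}2\Delta_k^2 . \tag{19}
$$

Now combine (15) and (16) with $\frac{(N-1)\epsilon}N$ times (18) and $\frac\epsilon N$ times (19). The coefficient of $\|d^k\|^2$ is nonpositive because $\rho\le\gamma/(2N-1)$. The coefficient of $\Delta_k^2$ is at most $-\beta/4$ by (2). Sum over $k<t$ and use

$$
L_\gamma(u^t,p^t)\ge L(u^t,p^*)-\frac{\|p^t-p^*\|^2}{2\gamma}\ge F^*-\frac{2\mu^2}\gamma .
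$$

Applying Jensen's inequality and maximizing over $p$, we get on every sample path

$$
\frac{\epsilon t}N\,\mathcal G(\bar u_t)\le\Lambda_0+\mathcal M_t-\frac\beta4\sum_{k<t}\Delta_k^2 , \tag{20}
$$

where

$$
\mathcal G(u)=F(u)-F^*+\mu\|\Pi(\Theta(u))\|,\qquad \mathcal M_t=\sum_{k<t}\big(Z_k-\mathbb E[Z_k\mid\mathcal F_k]\big).
$$

The saddle point inequality gives $F(u)-F^*\ge-\|p^*\|\|\Pi(\Theta(u))\|$, and hence $\mathcal E\le\mu\mathcal G$. Taking expectations in (20) proves (i).

For (ii), let $s=\beta/(4H^2)$, so that $|sZ_k|\le1/4$. We use the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$ (see [16]). It shows that $\exp(s\mathcal M_t-s^2\sum_{k<t}Z_k^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-\eta$ and for all $t$,

$$
\mathcal M_t\le s\sum_{k<t}Z_k^2+\frac1s\log\frac1\eta\le\frac\beta4\sum_{k<t}\Delta_k^2+\frac{4H^2}\beta\log\frac1\eta .
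$$

Substitution in (20) proves (ii). ∎

Let $t^*(\delta,\eta)$ be the least $t_0$ such that $\mathbb P\{\mathcal E(\bar u_t)\le\delta\}\ge1-\eta$ for all $t\ge t_0$ and all problems in $\mathcal L_N$.

**Corollary 1 (High probability complexity).** Let $N\ge2$, $\gamma=\mu=1$, $0<\epsilon\le1/8$ and $\epsilon/N\le\rho\le1/(2N-1)$. This includes the steps of [1].

- (i) For the entropy core, if $\eta\le\eta_0$ and $\delta\le(\epsilon\rho\eta)^{75}$, then
$$\frac{N}{2\cdot10^4\,\epsilon\delta\eta}\le t^*(\delta,\eta)\le\Big\lceil\frac{10N}{\epsilon\delta\eta}\Big\rceil .$$
- (ii) For the core $K(u)=\frac12\|u\|^2$, all $\delta>0$ and all $\eta\in(0,1)$,
$$t^*(\delta,\eta)\le\Big\lceil\frac N{\epsilon\delta}\Big(10+28\log\frac1\eta\Big)\Big\rceil .$$

*Proof.* On $\mathbf U$ the entropy distance dominates $\frac12\|u^*-u^0\|^2$. So Definition 1 gives $\Lambda_0\le9+\frac12+\frac7{16}\le10$ for both cores.

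(i) The upper bound follows from Theorem 2(i) and Markov's inequality. For the lower bound, take $t=\lceil N/(2\cdot10^4\epsilon\delta\eta)\rceil$. Then $t\ge1/\delta$, so (3) holds, and $N/(10^4\epsilon\eta t)>\delta$. By Proposition 1 and Theorem 1, some problem in $\mathcal L_N$ has $\mathbb P\{\mathcal E(\bar u_t)>\delta\}\ge2\eta$.

(ii) Here $B=\beta=1$, $\bar q\le2$ and $\Gamma\le5$. Thus $4H^2\le4(2+5/8)^2<28$, and Theorem 2(ii) applies. ∎

**Remark 1.** Fix $N$ and the steps, and use the entropy core. At $\delta=(\epsilon\rho\eta)^{75}$, the factor $1/\eta$ is a power of $1/\delta$. So no complexity bound of the form $\delta^{-1}\operatorname{polylog}(1/(\delta\eta))$ holds uniformly on $\mathcal L_N$.

The expected rate does not extend to higher moments either. Taking $\eta=t^{-1/75}/(\epsilon\rho)$ in Theorem 1 shows that, for every $\kappa>1$ and large $t$, the worst-case $L^\kappa$ norm of $\mathcal E(\bar u_t)$ is at least a constant times $t^{-1+(1-1/\kappa)/75}$.

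**Remark 2.** Theorem 1 allows $\mu=\infty$. It therefore covers the unprojected method of [9] with the entropy core, $\gamma=1$ and $\epsilon\le1/8$, over its whole dual range $\rho<2/(2N-1)$. For $\rho=1/N$ the multipliers satisfy

$$
q^{k+1}=q^k+\tfrac1N\big[\Theta(u^{k+1})+N(\Theta(u^{k+1})-\Theta(u^k))\big].
$$

This is the extrapolated dual step of [8]. The theorem thus also applies to that method with an entropy primal distance, these steps, and initial multiplier $(1-1/N)\Theta(u^0)$.

**Remark 3.** The example depends on $t$, $\eta$ and the steps, and the exponent $75$ has not been optimized. Its initial point has exponentially small coordinates, so the constant $B=\exp(M^{50})$ is finite but very large. The bound of [1] does not involve $B$, and Theorem 2(ii) shows that on $\mathcal L_N$ some growth of $B$ with $1/\eta$ is unavoidable.

The lower bound concerns a single run. One can avoid it by making $O(\log(1/\eta))$ independent runs and keeping the output with the smallest value of $F+\mu\|\Pi(\Theta)\|$.

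## Appendix

*Proof of Lemma 1.* Put $\omega=\sqrt{b/\rho}$, so that $b\le a\le\omega^2$. The mixed term of $Q$ is at most $\omega(\rho r^2+bq^2)$ in absolute value. Hence

$$
Q(x)=(1+O(\omega))(\rho r^2+bq^2), \tag{21}
$$

which proves the first claim.

(i) Let $\bar A=\mathbb EA_k$. Direct computation gives $\det\bar A=1-b$ and $Q(x)=\det[x,\bar Ax]$. Therefore $Q(\bar Ax)=(1-b)Q(x)$.

Fix $x$, and write $Q=Q(x)$ and $Y=bq^2$. Let $\chi=a(\xi_k-\pi)q$, and let $\psi$ be the $Q$-inner product of $\bar Ax$ and $\mathbf e$. Since $A_kx=\bar Ax-\chi\mathbf e$,

$$
Q(A_kx)=(1-b)Q-2\chi\psi+\rho\chi^2,\qquad \mathbb E\chi=0,\qquad \mathbb E\chi^2\le aY .
$$

Squaring and taking expectations gives

$$
\mathbb E\,Q(A_kx)^2=(1-b)^2Q^2+\mathbb E\Big[\chi^2\big(2(1-b)\rho Q+(2\psi-\rho\chi)^2\big)\Big]. \tag{22}
$$

The $Q$-inner product of a vector $(r',q')$ with $\mathbf e$ equals

$$
\rho r'-\tfrac12(1+\rho)^2br'+\tfrac12(1+\rho)bq' .
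$$

The first component of $\bar Ax$ is $r-bq$, and $Q(\bar Ax)\le Q$. Thus $\psi=\rho r+O(\omega)\sqrt{\rho Q}$. Also $\rho|\chi|\le\rho a|q|=O(\omega)\sqrt{\rho Q}$. By (21),

$$
(2\psi-\rho\chi)^2=4\rho(Q-Y)+O(\omega)\rho Q .
$$

Insert this in (22), and use $Y(6Q-4Y)\le\frac94Q^2$ and $\rho a\le\frac23b$. For small $\omega$ we obtain

$$
\mathbb E\,Q(A_kx)^2\le\big(1-2b+\tfrac32b+O(\omega)b\big)Q^2\le(1-b/4)Q^2 .
$$

(ii) By (i), $\|x_k\|_Q^4$ is a nonnegative supermartingale. Ville's inequality gives the tail bound, and integrating it gives the bound on the mean.

(iii) We have $q_k^2\le2Q(x_k)/b$. Minkowski's inequality and (i) yield

$$
\Big\|\sum_kq_k^2\Big\|_{L^2}\le\frac{2Q(x_0)}b\sum_{k\ge0}e^{-bk/8}=O\big(Q(x_0)/b^2\big).
$$

(iv) Define

$$
W(r,q)=\Big(\frac\rho b-\frac\rho2\Big)r^2-\rho rq+q^2 .
$$

Expand $W(A_kx)$ using $\mathbb E[a\xi_k]=b$ and $\mathbb E[(a\xi_k)^2]=ab$. The terms in $r^2$ and $rq$ cancel in the difference, leaving

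$$
W(x)-\mathbb EW(A_kx)=\big[(2+\rho)(1-a/2)b-\rho a\big]q^2\le3bq^2 .
$$

We have $W(\mathbf e)=\rho/b+1+\rho/2\ge\rho/b$ and $|W|=O(Q/b)$. Summing over $k<\ell$ and using (i), we conclude that

$$
3b\ \mathbb E\sum_{k<\ell}q_k^2\ge W(\mathbf e)-\mathbb EW(x_\ell)\ge\frac\rho b\big(1-O(e^{-b\ell/8})\big)\ge\frac\rho{2b}.\qquad∎
$$
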